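# On the feasible partitions of a step-by-step procedure and a universal linear differential game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a multifunction (m/f) assign to each disturbance a set of acceptable trajectories. A finite partition of the time interval is feasible if an acceptable trajectory can always be built with the disturbance known one step ahead. Serkov characterized feasibility of a given partition and noted that the family of feasible partitions is hereditary: nodes may be deleted. We determine which families occur. For arbitrary m/f, heredity is the only restriction. For linear differential games with compact convex constraints and target, the only further restriction is closedness. Moreover, all closed hereditary families occur in a single game as its initial state varies. This game can be taken planar, or stationary and three-dimensional, with a control set that is an arbitrarily small $C^\infty$ perturbation of the unit ball. With a scalar terminal condition this is impossible. We also show that in planar games with time-dependent polygonal constraints the guaranteed results on finitely many partitions can be any monotone function, up to an additive constant. In these games it is NP-hard to decide whether a feasible partition with a prescribed bound on the step exists.

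## Introduction

Let $\Omega$ and $Z$ be sets of functions on $T=[0,1]$, regarded as disturbances and trajectories. Let a m/f $\alpha$ assign to each $\omega\in\Omega$ the set $\alpha(\omega)\subset Z$ of trajectories that solve a control problem under the disturbance $\omega$. Fix a partition $\Delta=\{0=\tau_0<\dots<\tau_n=1\}$. At the instant $\tau_{i-1}$ the control side learns $\omega$ up to $\tau_i$ and must extend its trajectory up to $\tau_i$. The partition is *feasible* if this can be done so that the resulting trajectory always lies in $\alpha(\omega)$.

Serkov [1] proved that $\Delta$ is feasible exactly when $\alpha$ has a non-empty-valued multiselector that is non-anticipative at the nodes of $\Delta$. He obtained the greatest multiselector non-anticipative at these nodes by composing projections, one for each node.

These results treat $\Delta$ as given. In an application, however, only the length $\delta$ of the available forecast is given, and any partition with step at most $\delta$ may be used. It is therefore of interest to know the family $\mathcal F(\alpha)$ of all feasible partitions. The general information on it in [1] is that deleting nodes preserves feasibility. One might expect much more for a linear, convex, smooth and low-dimensional problem. For instance, feasibility might be governed by the step, or be detectable on a few nodes at a time. We show that it is not, by giving the following exact descriptions.

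| Class of problems | Families $\mathcal F(\alpha)$ that occur |
|---|---|
| arbitrary m/f | all hereditary families |
| m/f with compact values in $C(T,\mathbb R^d)$ | all hereditary left-closed families |
| linear games with compact convex constraints and target | all hereditary closed families |
| the same, with a scalar terminal condition | $\varnothing$ and $\{\Delta:\Delta\subset E\}$ with $E$ closed |

The main result is the third line, in a strong form. There is **one** planar game
$$\dot x=-u+v,\qquad u\in P(t),\quad |v|\le1,\qquad x(1)=0,$$
with $P(t)$ smooth and arbitrarily close to the unit disc, in which every closed hereditary family is the family of feasible partitions for some initial state. The same holds for one stationary game in $\mathbb R^3$. The margins in this construction are very small, so we complement it with a quantitative statement on guaranteed results.

For linear games, feasibility is described by Pontryagin's alternating sums [2]. Their dependence on the partition has mostly been studied with a view to convergence; see, for example, [3]. For simple motions with constant convex constraints and a convex target, they do not depend on the partition at all [4]. We know of no earlier description of the families that can occur.

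Lemma 2 below is the classical alternating sum written in support functions, as in the method of convex hulls [5]. The limit argument in Theorem 1 is akin to the compactness arguments used for non-anticipative selectors [6]. Indexing all closed sets by binary sequences is the standard construction of a universal set [7, §22]. The new ingredient is a planar element that reacts only if the partition has a node in *each* of several prescribed intervals (Lemmas 3 and 4), together with a way of nesting such elements.

Sec. 1 fixes the terms. Sec. 2 treats abstract m/f, and Sec. 3 gives the feasibility criterion for linear games. The universal game is built in Sec. 4. Sec. 5 concerns guaranteed results, Sec. 6 contains examples, and Sec. 7 states two remaining questions.

## 1 Definitions and notation

Let $\mathfrak D$ be the set of *partitions*, that is, of finite sets $\Delta$ with $\{0,1\}\subset\Delta\subset T$. The points of $\Delta\cap(0,1)$ are its *inner nodes*. We write $(f|A)$ for the restriction of $f$ to $A$.

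A *$\Delta$-selector* of $\alpha$ is a map $\mathbf h:\Omega\to Z$ such that $\mathbf h(\omega)\in\alpha(\omega)$ and, for every inner node $\tau$,
$$(\omega|[0,\tau])=(\omega'|[0,\tau])\ \Rightarrow\ (\mathbf h(\omega)|[0,\tau])=(\mathbf h(\omega')|[0,\tau]).$$
By [1, Theorem 1], $\Delta$ is feasible if and only if there are non-empty sets $\beta(\omega)\subset\alpha(\omega)$ such that, for each $i\ge1$, the set $\{(h|[0,\tau_i]):h\in\beta(\omega)\}$ depends only on $(\omega|[0,\tau_i])$.

**Lemma 1.** *A partition $\Delta$ is feasible if and only if $\alpha$ has a $\Delta$-selector.*

*Proof.* A selector gives $\beta(\omega)=\{\mathbf h(\omega)\}$. Conversely, given $\beta$, use a fixed choice function to pick successively the restriction to $[0,\tau_i]$ of an element of $\beta(\omega)$, extending the previous pick. By induction, the set of candidates is non-empty and depends only on $(\omega|[0,\tau_i])$. The last pick is $\mathbf h(\omega)$. ∎

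A family $\mathcal F\subset\mathfrak D$ is *hereditary* if it contains every partition contained in one of its members. It is *closed* if
$$\{0<\tau_1^k<\dots<\tau_m^k<1\}\in\mathcal F,\quad \tau_i^k\to\tau_i,\quad 0<\tau_1<\dots<\tau_m<1 \tag{1}$$
implies $\{0,\tau_1,\dots,\tau_m,1\}\in\mathcal F$. It is *left-closed* if this implication holds whenever, in addition, $\tau_i^k\le\tau_i$ for all $i,k$.

A *linear game* is a problem
$$\dot z=Az-u+v,\quad z(0)=z_0\in\mathbb R^d,\quad u(t)\in P(t),\quad v(t)\in Q(t),\qquad \pi z(1)\in M. \tag{2}$$
Here $\pi:\mathbb R^d\to\mathbb R^\nu$ is linear. The sets $M,P(t),Q(t)$ are non-empty, compact and convex, and $P(\cdot),Q(\cdot)$ are bounded and piecewise continuous. The set $\Omega$ consists of all Borel disturbances $v(\cdot)$. The set $\alpha(v)\subset C(T,\mathbb R^d)$ consists of the trajectories that are generated by Borel controls and satisfy the terminal condition.

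The support function of a set $K$ is denoted by $\rho(l|K)$. The support functions of non-empty compact convex sets are exactly the *sublinear* functions, that is, the finite, convex and positively homogeneous ones.

## 2 Feasible partitions: basic properties

We call a m/f $\alpha$ with values in $C(T,\mathbb R^d)$ *regular* if it has two properties.

- **(R1)** For $\omega,\omega'\in\Omega$ and $\tau\in T$, the function equal to $\omega$ on $[0,\tau]$ and to $\omega'$ on $(\tau,1]$ belongs to $\Omega$.
- **(R2)** If $\omega_k$ differs from $\omega$ only on a set whose measure tends to zero, then every sequence $h_k\in\alpha(\omega_k)$ has a subsequence converging to an element of $\alpha(\omega)$.

The m/f of a linear game is regular. Indeed, the bundle of all trajectories under $v$ is compact, the bundle under $v_k$ is its translate by a function tending uniformly to zero, and the terminal condition is closed.

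**Theorem 1.** *Let $\mathcal F\subset\mathfrak D$.*

*(i) $\mathcal F=\mathcal F(\alpha)$ for some m/f $\alpha$ if and only if $\mathcal F$ is hereditary.*

*(ii) $\mathcal F=\mathcal F(\alpha)$ for some m/f with compact values in a space $C(T,\mathbb R^d)$ if and only if $\mathcal F$ is hereditary and left-closed.*

*(iii) If $\alpha$ is regular, then $\mathcal F(\alpha)$ is hereditary and closed.*

*Proof.* 1. Heredity follows from Lemma 1. Let $\alpha$ be regular, let (1) hold for $\mathcal F(\alpha)$, and let $\mathbf h_k$ be selectors for the partitions in (1). Fix $\omega^\circ\in\Omega$. For $\omega\in\Omega$ let $\omega_k$ equal $\omega^\circ$ on $\bigcup_i(\tau_i,\tau_i^k]$ and $\omega$ elsewhere, where an interval with $\tau_i^k\le\tau_i$ is empty. By (R1), $\omega_k\in\Omega$.

By (R2), the sequence $\mathbf h_k(\omega_k)$ is relatively compact and its cluster points lie in $\alpha(\omega)$. Let $\mathbf h(\omega)$ be its limit along a fixed free ultrafilter on $\mathbb N$.

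If $\omega=\omega'$ on $[0,\tau_i]$, then $\omega_k=\omega_k'$ on $[0,\tau_i^k]$, and so $\mathbf h_k(\omega_k)=\mathbf h_k(\omega_k')$ there. Hence $\mathbf h(\omega)=\mathbf h(\omega')$ on $[0,\tau_i)$ and, by continuity, on $[0,\tau_i]$. This proves (iii).

If $\tau_i^k\le\tau_i$ for all $i,k$, then $\omega_k=\omega$, and the argument uses only compactness of the values. This proves necessity in (ii).

2\. We prove sufficiency in (i) and (ii). The families $\varnothing$ and $\mathfrak D$ come from the constant m/f $\varnothing$ and $\{0\}$, so we exclude them.

For $S=\{0=s_0<s_1<\dots<s_{m+1}=1\}\notin\mathcal F$ and $\sigma\in\{-1,1\}^m$, define a disturbance $\omega_{S,\sigma}$ with values in $\mathfrak D\times\mathbb R$. It equals $(S,0)$ on $[0,s_1]$ and $(S,\sigma_j)$ on $(s_j,s_{j+1}]$. Let $\Omega$ consist of all these functions.

Take $\delta_S>0$ smaller than every step of $S$. In case (ii), left-closedness and heredity allow us to take $\delta_S$ so small that every member of $\mathcal F$ misses one of the intervals $(s_j-\delta_S,s_j]$, $1\le j\le m$. Put $I_S=(0,\delta_S]$ in case (i) and $I_S=\{\delta_S\}$ in case (ii). Let $r_{j,\delta}$ be $0$ on $[0,s_j-\delta]$, $1$ on $[s_j,1]$, and affine in between. Define
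$$\alpha(\omega_{S,\sigma})=\{\sigma_jr_{j,\delta}:1\le j\le m,\ \delta\in I_S\}.$$
In case (ii) these sets are finite.

Let $\Delta\in\mathcal F$. In both cases, for each $S\notin\mathcal F$ there are $j$ and $\delta\in I_S$ with $\Delta\cap(s_j-\delta,s_j]=\varnothing$. Then $\omega_{S,\sigma}\mapsto\sigma_jr_{j,\delta}$ is a $\Delta$-selector.

Let $S\notin\mathcal F$, and suppose that $\mathbf h$ is an $S$-selector. The number $\mathbf h(\omega_{S,\sigma})(s_j)$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Choose the $\sigma_j$ successively so that each differs from this number. Then $\mathbf h(\omega_{S,\sigma})\notin\alpha(\omega_{S,\sigma})$, a contradiction. ∎

These examples rely on an artificial set of disturbances. In the rest of the paper the disturbance is subject to instantaneous constraints only.

## 3 Feasibility in linear games

For the game (2) put $X(t)=\pi\exp((1-t)A)$, $x_0=X(0)z_0$, and
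$$\varphi(t,l)=\rho(l|M)+\int_t^1\bigl[\rho(X(s)^\top l\,|P(s))-\rho(X(s)^\top l\,|Q(s))\bigr]ds,\qquad l\in\mathbb R^\nu. \tag{3}$$

**Lemma 2.** *A partition $\Delta$ is feasible for (2) if and only if there are functions $e_\tau:\mathbb R^\nu\to\mathbb R$, $\tau\in\Delta$, such that*

*(a) $\varphi(\tau,\cdot)-e_\tau$ is sublinear;*

*(b) $e_\tau\ge e_{\tau'}\ge0$ for $\tau\le\tau'$;*

*(c) $\langle l,x_0\rangle\le\varphi(0,l)-e_0(l)$ for all $l$.*

We call such functions *deficits*.

*Proof.* The variable $x(t)=X(t)z(t)$ satisfies $\dot x=X(t)(v-u)$ and $x(1)=\pi z(1)$. Let $P_i$ and $Q_i$ be the sets of all integrals of $Xu$ and of $Xv$ over $[\tau_{i-1},\tau_i]$. They are compact and convex, and their support functions are the corresponding integrals of support functions.

Writing $\rho(\cdot|K_i)=\varphi(\tau_i,\cdot)-e_{\tau_i}$, we see that (a)–(c) express the existence of non-empty compact convex sets $K_i$ with
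$$x_0\in K_0,\qquad K_{i-1}+Q_i\subset K_i+P_i\quad(1\le i\le n),\qquad K_n\subset M. \tag{4}$$

Assume (4). If $x(\tau_{i-1})\in K_{i-1}$ and $v$ is known on $(\tau_{i-1},\tau_i]$, then some control on this interval gives $x(\tau_i)\in K_i$. Choosing these controls by a fixed rule yields a $\Delta$-selector.

Conversely, let $\mathbf h$ be a $\Delta$-selector, and put $R_i=\{X(\tau_i)\mathbf h(v)(\tau_i):v\in\Omega\}$. Changing $v$ on $(\tau_{i-1},\tau_i]$ does not change the state at $\tau_{i-1}$ and can produce any element of $Q_i$. Thus $R_{i-1}+Q_i\subset R_i+P_i$. The closed convex hulls of the bounded sets $R_i$ satisfy (4). ∎

**Corollary 1.** *The families of feasible partitions of linear games with $\nu=1$ are exactly $\varnothing$ and the families $\{\Delta:\Delta\subset E\}$, where $E\subset T$ is closed and contains $0$ and $1$.*

*Proof.* A positively homogeneous $f$ on $\mathbb R$ is sublinear if and only if $f(1)+f(-1)\ge0$. So if any deficits exist, then zero deficits satisfy (a)–(c) as well. Hence the family is empty or has the stated form with $E=\{t:\varphi(t,1)+\varphi(t,-1)\ge0\}$.

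Conversely, let $a\ge0$ be smooth and vanish exactly on $E$. Take $\dot x=-u+v$, $x(0)=x(1)=0$, $|v|\le C$, $|u|\le C+a'(t)$, with $C$ large. Then $\varphi(t,l)=-a(t)|l|$, which gives the required family. ∎

## 4 A construction of the universal game

From now on $\nu=2$, and for a function $f$ on $\mathbb R^2$ we write $f[y]=f(1,y)$.

The construction rests on one observation. If $\varphi(\tau,\cdot)[y]$ is affine on an interval, then by (a) the deficit $e_\tau[y]$ is concave there. Being non-negative, it is positive throughout the interior as soon as it is positive at one point. A sufficiently strong convex bend of $\varphi$ stops this spreading. We place several bends in a row and remove each during its own time interval. A deficit, followed backward in time, is then forced through the whole row only if the partition has a node in every one of these intervals.

A *pattern* $p$ of length $m\ge1$ consists of open intervals $U_1,\dots,U_m$ (*windows*) and closed intervals $C_j\subset U_j$ (*cores*), all with rational endpoints. The closures of the windows are disjoint and lie in $(0,1)$. The windows are numbered **from right to left**. A partition *touches* $p$ if it meets every window, and *hits* $p$ if it meets every core.

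Choose functions $\chi_j:\mathbb R\to[0,1]$ equal to $1$ on $C_j$ and to $0$ outside $U_j$, and a symmetric probability measure $\mu$ supported in $[-\frac14,\frac14]$. We use two versions.

- In the *smooth case*, the $\chi_j$ and the density of $\mu$ are in $C^\infty(\mathbb R)$.
- In the *polygonal case*, the $\chi_j$ are continuous and piecewise linear, and $\mu$ is the unit mass at $0$.

Put
$$w_j(l)=\int|l_2-(j+s)l_1|\,\mu(ds),$$
$$\lambda_j(l)=\tfrac12(w_{j-1}-2w_j+w_{j+1})(l)=\int\max\{0,\,|l_1|-|l_2-(j+s)l_1|\}\,\mu(ds).$$
The $w_j$ are even and sublinear, and $0\le\lambda_j(l)\le|l_1|$. Moreover,
$$w_j[y]=|y-j|\ \text{ if }|y-j|\ge\tfrac14,\qquad \lambda_j[y]=0\ \text{ if }|y-j|\ge\tfrac54. \tag{5}$$
In the polygonal case (5) holds with $0$ and $1$ in place of $\frac14$ and $\frac54$. In the smooth case $w_j\in C^\infty(\mathbb R^2\setminus\{0\})$: it equals $|l_1|\,w_j[l_2/l_1]$ for $l_1\ne0$ and is linear near the other non-zero points.

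The *element* associated with $p$ and its *barriers* are
$$g(t,\cdot)=\sum_{j=0}^{m+1}w_j+\tfrac32\chi_1(t)\lambda_1+\sum_{j=2}^m\chi_j(t)\lambda_j,\qquad B_k=\sum_{j=1}^k2^{-j}\lambda_j\quad(0\le k\le m). \tag{6}$$
Thus $0=B_0\le B_1\le\dots\le B_m\le|l_1|$.

**Lemma 3.** *The functions $g(0,\cdot)-B_k$ are sublinear. For every partition $\Delta$ there are $b_\tau\in\{B_0,\dots,B_m\}$, $\tau\in\Delta$, non-increasing in $\tau$ and zero for $\tau\ge\sup U_1$, such that each $g(\tau,\cdot)-b_\tau$ is sublinear. If $\Delta$ does not touch $p$, they can be chosen with $b_\tau\le B_{m-1}$.*

*Proof.* Expand the functions (6) in $w_0,\dots,w_{m+1}$. A combination with non-negative coefficients is sublinear.

The coefficient of $w_i$ in $B_k$ is $\frac12(a_{i-1}-2a_i+a_{i+1})$, where $a_i=2^{-i}$ for $1\le i\le k$ and $a_i=0$ otherwise. It never exceeds $\frac14$. It equals $-\frac12$ if $i=k=1$, and it equals $0$ if $i=k\ge2$ or $i\ge k+2$.

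The coefficient of $w_i$ in $g(t,\cdot)$ is at least $1$ unless $1\le i\le m$ and $t\in U_i$. In that case it is at least $-\frac12$ for $i=1$ and at least $0$ for $i\ge2$. In particular, the first assertion holds.

Put $k=m$ if $\Delta$ touches $p$. Otherwise choose $k\le m-1$ with $\Delta\cap U_{k+1}=\varnothing$. Let $j(t)$ be the number of indices $j$ with $t<\sup U_j$, and set $b_\tau=B_{\min\{k,j(\tau)\}}$.

It remains to check the coefficient of $w_i$ for $\tau\in\Delta\cap U_i$, where $j(\tau)=i$. Either $i\le k$ and $b_\tau=B_i$, or $i\ge k+2$ and $b_\tau=B_k$. In both cases the values above show that this coefficient in $g(\tau,\cdot)-b_\tau$ is non-negative. ∎

**Lemma 4.** *Let $s_j\in C_j$ and $a_j\ge0$ for $1\le j\le m$. Let $0\le f_1\le\dots\le f_m$ and $R_1,\dots,R_m$ be functions on $[0,m+1]$ with $|R_j|\le\eta$. Suppose that each function*
$$y\mapsto a_j\,g(s_j,\cdot)[y]+R_j(y)-f_j(y)$$
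*is convex. Then*
$$f_m(y)\ge\tfrac18a_15^{1-m}-3\eta\qquad\text{for }y\in[m+\tfrac14,m+\tfrac12]. \tag{7}$$
*In the polygonal case with $\eta=0$, we also have $f_m(m)\ge a_12^{-m}$.*

*Proof.* The coefficient of $w_j$ in $g(s_j,\cdot)$ is $-\frac12$ for $j=1$ and $0$ for $j\ge2$. By (5), the functions $w_i[y]$ with $i\neq j$ are affine on $J_j=[j-\frac34,j+\frac34]$.

Hence $f_1+\frac12a_1w_1[\cdot]-R_1$ is concave on $J_1$, and it is at least $\frac38a_1-\eta$ at both ends. On $[\frac54,\frac32]$ we have $w_1[y]\le\frac12$, so $f_1\ge\frac18a_1-2\eta$ there.

For $j\ge2$ the function $f_j-R_j$ is concave on $J_j$. A point $y\in[j+\frac14,j+\frac12]$ is a convex combination of $j-\frac12$ and $j+\frac34$ in which the first point has weight at least $\frac15$. Therefore
$$f_j(y)\ge\tfrac15f_{j-1}(j-\tfrac12)-2\eta.$$
Since $2(1+\frac15+\frac1{25}+\cdots)<3$, we obtain (7).

In the polygonal case with $\eta=0$, the same functions are concave on $[j-1,j+1]$. The midpoint inequality gives $f_1(1)\ge\frac12a_1$ and $f_j(j)\ge\frac12f_{j-1}(j-1)$. ∎

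We next move an element into a prescribed sector. Let $D$ be a non-degenerate closed interval. The *local coordinate* $\hat y$ is the increasing affine function of $y$ that maps $D$ onto $[-1,m+3]$. Let $L_D$ be the linear map of $\mathbb R^2$ with $L_D(1,y)=(1,\hat y)$; it preserves $l_1$. For a function $f$ of $l$ write $f^D=f\circ L_D$. This operation preserves sublinearity, and (5) gives the following property.

**(L)** *The function $g^D(t,\cdot)[y]$ is affine on each interval disjoint from $D$. The functions $\lambda_j^D$ ($1\le j\le m$), $B_k^D$ and $g^D(t,\cdot)-g^D(0,\cdot)$ vanish at $l$ unless $l_1\ne0$ and $l_2/l_1\in D$.*

**Theorem 2.** *In each of the following games the control constraint can be fixed so that, as the initial state varies, the family of feasible partitions runs through all closed hereditary families.*

*(A) The planar game*
$$\dot x=-u+v,\qquad u\in P(t),\quad|v|\le1,\qquad x(1)=0.$$

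*(B) The stationary game in $\mathbb R^3$*
$$\dot z=(z_3,0,0)-u+v,\qquad u\in P,\quad|v|\le1,\qquad z_1(1)=z_2(1)=0.$$

*The support function of the control set has the form $|\cdot|+\gamma H$. Here $H$ is a fixed function, of class $C^\infty$ away from the origin (jointly with $t$ in case (A)), and $\gamma$ is any sufficiently small positive number.*

*Proof.* 1. *The function $\varphi$.* We work in the smooth case. Enumerate all patterns as $p_1,p_2,\dots$. Let $p_k$ have length $m_k$ and element $g_k$, and let $t_k<1$ be the right end of its first window.

Define closed intervals $D_c$, indexed by finite binary words, starting from $D_\varnothing=[-1,1]$. If $c$ has length $k-1$, give $D_c$ the local coordinate for $p_k$ and put
$$D_{c1}=\{y:\hat y\in[m_k+\tfrac14,m_k+\tfrac12]\},\qquad D_{c0}=\{y:\hat y\in[m_k+2,m_k+3]\}.$$
The intervals with words of the same length are disjoint. By (5), $g_k^{D_c}(t,\cdot)[y]$ is affine on $D_{c0}$ and on $D_{c1}$ for every $t$. Set
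$$G_k=\sum_{c\in\{0,1\}^{k-1}}g_k^{D_c}.$$

Let $\mathbb S$ be the unit circle. Choose $\varepsilon_k\in(0,2^{-k}]$ successively, so small that $\varepsilon_k\|G_k\|_{C^k(\mathbb R\times\mathbb S)}\le2^{-k}$ and
$$\varepsilon_k\max_{t\in T,\ |y|\le1}\bigl|G_k(t,\cdot)[y]\bigr|\le2^{i-k}\eta_i\quad(i<k),\qquad\text{where }\ \eta_i=\tfrac1{32}\varepsilon_i(1-t_i)5^{1-m_i}. \tag{8}$$
Then $G=\sum_k\varepsilon_kG_k$ is positively homogeneous in $l$ and is $C^\infty$ for $l\ne0$. Put
$$\varphi(t,l)=(1-t)G(t,l).$$

2\. *The games.* Let $H$ be positively homogeneous and $C^\infty$ away from the origin. For small $\gamma$ the function $|\xi|+\gamma H(\xi)$ is sublinear, because its Hessian at a unit vector $\xi$ is positive definite on $\xi^\perp$. The bound on $\gamma$ depends only on the $C^2$ norm of $H$ on the sphere.

In case (A) take $H=-\partial_t\varphi$. The function (3) of this game is $\gamma\varphi$.

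In case (B) we have $X(t)^\top l=(l_1,l_2,(1-t)l_1)$. Write
$$-\partial_t\varphi(t,l)=G(0,l)+q(t,l),\qquad q(t,l)=-\partial_t\bigl[(1-t)(G(t,l)-G(0,l))\bigr].$$
The function $q$ is smooth for $t\in\mathbb R$, $l\ne0$. By (L), it vanishes for $|l_2|>|l_1|$. Let $\zeta$ be smooth and homogeneous of degree zero on $\mathbb R^3\setminus\{0\}$, equal to $1$ where $\xi_3^2\le\xi_1^2+\xi_2^2$ and to $0$ near the $\xi_3$-axis. Define
$$H(\xi)=\zeta(\xi)\bigl[G(0,(\xi_1,\xi_2))+q(1-\xi_3/\xi_1,(\xi_1,\xi_2))\bigr],$$
with the second term taken to be zero for $\xi_1=0$. This term vanishes near every point with $\xi_1=0\ne\xi_2$, so $H$ is smooth. We have $H(X(t)^\top l)=-\partial_t\varphi(t,l)$ for $t\in T$, so the function (3) is again $\gamma\varphi$. Any $x_0\in\mathbb R^2$ is obtained from $z_0=(x_0,0)$.

Conditions (a)–(c) are unchanged when $\varphi$, $x_0$ and the deficits are multiplied by $\gamma$. It therefore suffices to study these conditions for $\varphi$.

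3\. *The initial state.* The empty family is obtained when $|x_0|>\max_{\mathbb S}\varphi(0,\cdot)$. Let $\mathcal F$ be non-empty, hereditary and closed. Put $c_k=1$ if no member of $\mathcal F$ touches $p_k$, and $c_k=0$ otherwise. Let $y^*$ be the common point of the intervals $D_{c_1\dots c_k}$, and set
$$l^*=(1,y^*),\qquad x_0=\nabla_l\varphi(0,l^*).$$

We claim that, given (a) and (b), condition (c) is equivalent to
$$e_0(l^*)=0. \tag{9}$$
Indeed, (c) implies (9), because $\langle l^*,x_0\rangle=\varphi(0,l^*)$ by Euler's identity. Conversely, assume (9), and let $x$ be a subgradient at $l^*$ of the sublinear function $\varphi(0,\cdot)-e_0$. Then
$$\langle l,x\rangle\le\varphi(0,l)-e_0(l)\le\varphi(0,l)$$
for all $l$, with equalities at $l^*$. Since $\varphi(0,\cdot)$ is differentiable at $l^*$, we get $x=x_0$, and (c) follows.

4\. *Every $\Delta\in\mathcal F$ is feasible.* Let $b_{k,\tau}$ be the functions given by Lemma 3 for $p_k$ and $\Delta$. Put
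$$e_\tau=(1-\tau)\sum_k\varepsilon_k\sum_{c\in\{0,1\}^{k-1}}b_{k,\tau}^{D_c}.$$
By (L), each inner sum is at most $|l_1|$, so the series converges. Lemma 3 gives (b). It also gives (a), since a convergent sum of sublinear functions is sublinear.

Every term vanishes at $l^*$. For $c\ne c_1\dots c_{k-1}$ this follows from (L). For $c=c_1\dots c_{k-1}$ there are two cases.

- If $c_k=0$, the local coordinate of $y^*$ is at least $m_k+2$, and $B_{m_k}$ vanishes there.
- If $c_k=1$, then $\Delta$ does not touch $p_k$, so $b_{k,\tau}\le B_{m_k-1}$. The local coordinate of $y^*$ is at least $m_k+\frac14$, and $B_{m_k-1}$ vanishes there.

Thus (9) holds, and $\Delta$ is feasible.

5\. *No $\Delta\notin\mathcal F$ is feasible.* Since $\{0,1\}\in\mathcal F$, the partition $\Delta$ has $m\ge1$ inner nodes. By closedness, they can be surrounded by windows so small that no partition consisting of $0$, $1$ and one point of each window lies in $\mathcal F$. Choose cores that contain the nodes. The resulting pattern $p_k$ is hit by $\Delta$. By heredity no member of $\mathcal F$ touches it, so $c_k=1$.

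Suppose that deficits $e_\tau$ exist. Let $s_1>\dots>s_m$ be the inner nodes of $\Delta$, and let $D=D_{c_1\dots c_{k-1}}$.

On $D$, the functions $G_i(t,\cdot)[y]$ with $i<k$ are affine, and so are all terms of $G_k$ other than $g_k^D$. By (8), the terms $\varepsilon_iG_i$ with $i>k$ together contribute at most $\eta_k$ in absolute value. Affine terms do not affect convexity, so Lemma 4 applies in the local coordinate of $D$, with
$$f_j=e_{s_j}[\cdot],\qquad a_j=(1-s_j)\varepsilon_k,\qquad \eta=\eta_k.$$
Since $c_k=1$, the local coordinate of $y^*$ lies in $[m+\frac14,m+\frac12]$. Hence (7) gives
$$e_0(l^*)\ge e_{s_m}(l^*)\ge4\eta_k-3\eta_k>0,$$
contrary to (9).

Thus every closed hereditary family occurs. By Theorem 1(iii), no other family does. ∎

**Corollary 2.** *The families $\mathcal F(\alpha)$ of regular m/f, as well as those of linear games, are exactly the closed hereditary families.*

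**Remark.** By Corollary 1, the number $\nu=2$ of terminal conditions in Theorem 2 cannot be lowered. Nor can $C^\infty$ be replaced by real-analytic. By Lemma 2, the partition $\{0,\tau,1\}$ is feasible if and only if for every $l\in\mathbb S$ there is $x$ with
$$\langle l',x\rangle\le\varphi(\tau,l')\quad\text{for all }l'\in\mathbb S,\qquad \langle l,x_0-x\rangle\le\varphi(0,l)-\varphi(\tau,l).$$
If $\varphi$ is analytic near $T\times\mathbb S$, the set of such $\tau$ is first-order definable from restricted analytic functions. It therefore has finitely many components [8]. In Theorem 2 it can be a Cantor set.

## 5 Guaranteed results

By a *polygonal game* we mean a system $\dot x=-u+v$ in $\mathbb R^2$ with $x(0)=0$, $u\in P(t)$ and $v\in Q$, where $Q$ and $P(t)$ are centrally symmetric convex polygons and $P(\cdot)$ is piecewise constant. The cost is $|x_1(1)|+|x_2(1)|$. The *guaranteed result* $V(\Delta)$ is the infimum of those $r\ge0$ for which $\Delta$ is feasible with the target $M_r=\{x:|x_1|+|x_2|\le r\}$. It is *monotone*: $\Delta\subset\Delta'$ implies $V(\Delta)\le V(\Delta')$.

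**Lemma 5.** *For any patterns $p_1,\dots,p_N$ and weights $F_1,\dots,F_N\ge0$ there is a polygonal game such that, for all $\Delta\in\mathfrak D$,*
$$\max\{F_k:\Delta\text{ hits }p_k\}\le V(\Delta)\le\max\{F_k:\Delta\text{ touches }p_k\}, \tag{10}$$
*where $\max\varnothing=0$. Moreover, $\Delta$ is feasible for $M_r$ when $r$ is the right-hand side of (10).*

*Proof.* 1. We work in the polygonal case. Take disjoint intervals $D_1,\dots,D_N\subset[-1,1]$, put $A_k=2^{m_k}F_k$, and define
$$G=\sum_kA_kg_k^{D_k},\qquad \Theta=\sum_kA_kB_{m_k-1}^{D_k},\qquad G^0=G(0,\cdot).$$
By Lemma 3, $G^0$ and $G^0-\Theta$ are sublinear. Choose $0<t'<t''<1$ so that all windows lie in $(t',t'')$, and set
$$\psi(t,\cdot)=\begin{cases}\Theta+\dfrac t{t'}(G^0-\Theta),&0\le t\le t',\\[4pt] G(t,\cdot),&t'\le t\le t'',\\[4pt] \dfrac{1-t}{1-t''}\,G^0,&t''\le t\le1.\end{cases}$$

Thus $\psi(t,l)=\sum_ia_i(t)|\langle n_i,l\rangle|$ is a finite sum. Its coefficients $a_i$ are continuous and piecewise linear, and $a_i(1)=0$. For a constant $C>\max|a_i'|$ put
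$$Q=\sum_iC\,[-n_i,n_i],\qquad P(t)=\sum_i(C-a_i'(t))\,[-n_i,n_i].$$
For the target $M_r$, the function (3) is $\varphi(t,l)=r\|l\|_\infty+\psi(t,l)$.

2\. Let $r$ be the right-hand side of (10). With $b_{k,\tau}$ from Lemma 3, define
$$e_\tau=\sum_kA_kb_{k,\tau}^{D_k}\quad(\tau>t'),\qquad e_\tau=\Theta+r\|\cdot\|_\infty\quad(\tau\le t').$$
Condition (a) holds on each of the three time intervals; on the last one $e_\tau=0$. Condition (c) holds because $\varphi(0,\cdot)-e_0=0$. For (b), note that the $D_k$ are disjoint, so for $\tau>t'$
$$e_\tau(l)\le\Theta(l)+\sum_{k:\ \Delta\text{ touches }p_k}F_k\lambda_{m_k}^{D_k}(l)\le\Theta(l)+r|l_1|.$$
Hence $\Delta$ is feasible for $M_r$.

3\. Now let $\Delta$ hit $p_k$, and let deficits exist for some $M_r$. On $D_k$ we have $\|(1,y)\|_\infty=1$, and the other elements are affine there. Let $l=(1,y)$, where $y\in D_k$ has local coordinate $m_k$. Apply the last assertion of Lemma 4 to nodes of $\Delta$ in the cores of $p_k$, with $a_j=A_k$. It gives $e_0(l)\ge A_k2^{-m_k}=F_k$. Since $\Theta(l)=0$, condition (c) yields $r\ge F_k$. ∎

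**Theorem 3.** *Let $F:\mathfrak D\to[0,\infty)$ be monotone, with $F(\{0,1\})=0$.*

*(i) For every $\Delta^*\in\mathfrak D$ there is a polygonal game with $V(\Delta)=F(\Delta)$ for all partitions $\Delta\subset\Delta^*$.*

*(ii) If $F$ is uniformly continuous in the Hausdorff metric, then for every $\varepsilon>0$ there is a polygonal game with $|V(\Delta)-F(\Delta)|\le\varepsilon$ for all $\Delta\in\mathfrak D$.*

*Proof.* 1. Surround the inner nodes of $\Delta^*$ by cores and by windows with disjoint closures in $(0,1)$. Each partition $S\subset\Delta^*$ other than $\{0,1\}$ then determines a pattern, to which we give the weight $F(S)$. For $\Delta\subset\Delta^*$, hitting and touching this pattern both mean $S\subset\Delta$. By (10) and monotonicity, $V(\Delta)=F(\Delta)$.

2\. Choose $n\ge3$ so that the values of $F$ differ by at most $\varepsilon$ on partitions at distance at most $2/n$. Consider the sets $I\subset\{1,\dots,n-2\}$ with no two consecutive elements, and put $S_I=\{0,1\}\cup\{i/n:i\in I\}$. For each non-empty $I$ take the pattern with cores $[\frac in,\frac{i+1}n]$, $i\in I$, whose windows are the open $\frac1{3n}$-neighbourhoods of the cores. Give it the weight $F(S_I)$.

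If $\Delta$ touches this pattern, it contains a partition within $2/n$ of $S_I$. Then $F(S_I)\le F(\Delta)+\varepsilon$, and so $V(\Delta)\le F(\Delta)+\varepsilon$.

For the opposite bound, take a maximal $I$ all of whose cores meet $\Delta$. Then $S_I$ is within $2/n$ of $\Delta$. Hence $V(\Delta)\ge F(S_I)\ge F(\Delta)-\varepsilon$, which also holds if $I$ is empty. ∎

## 6 Examples

### 6.1 Example 1

We describe the possible behaviour of the uniform partitions $\Delta_n=\{i/n:0\le i\le n\}$. By heredity, the set $\mathcal N=\{n:\Delta_n\text{ is feasible}\}$ contains all divisors of its elements.

In a linear game, an infinite $\mathcal N$ must be all of $\mathbb N$. Indeed, every partition is then a limit, as in (1), of partitions contained in feasible $\Delta_n$.

There is no other restriction. If $\mathcal N$ is finite and closed under divisors, the partitions contained in some $\Delta_n$, $n\in\mathcal N$, form a finite, hence closed, hereditary family. For instance, game (A) has an initial state from which $\Delta_n$ is feasible exactly when $n=1$ or $n$ is a prime below $1000$.

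Likewise, let $f:\{1,\dots,N\}\to[0,\infty)$ be non-decreasing with respect to divisibility, with $f(1)=0$. Apply Theorem 3(i) to $F(\Delta)=\max\{f(n):\Delta_n\subset\Delta\}$ and $\Delta^*=\Delta_1\cup\dots\cup\Delta_N$. This gives a polygonal game with $V(\Delta_n)=f(n)$ for all $n\le N$.

### 6.2 Example 2

For each $k\ge1$ choose $k$ disjoint open intervals in $(2^{-k-1},2^{-k})$. Let $\mathcal F$ consist of the partitions that, for every $k$, miss at least one interval of the $k$-th group. This family is closed and hereditary.

By Theorem 2, one smooth planar problem has, for every $k$, an infeasible partition with $k$ inner nodes that becomes feasible when any one of them is deleted. So feasibility cannot be decided from the feasibility of subpartitions of bounded size. For these partitions, omitting the projection at any one inner node from the superposition in [1, Theorem 2] gives the wrong answer on feasibility.

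### 6.3 Example 3

We show that the following problem is NP-hard: *given a polygonal game with rational data and a rational $\delta>0$, decide whether some partition with step at most $\delta$ is feasible for the target $\{0\}$.*

Take a 3-SAT formula in $n$ variables, with three distinct variables in each clause, and put $\delta=1/(2n+1)$. Split $[(2i-1)\delta,2i\delta]$ into closed halves $C_i^0$ and $C_i^1$, which represent the two values of the $i$-th variable. Use their open $\delta/8$-neighbourhoods as windows. To each clause assign the pattern of weight $1$ whose cores represent the three values that falsify it. The game of Lemma 5 for these patterns can be written down, with rational data, in polynomial time.

Suppose that $(a_i)$ satisfies the formula. From the uniform partition with step $\delta/8$, delete the nodes lying in the windows of the $C_i^{1-a_i}$. The resulting partition has step $3\delta/4$ and touches no pattern, so it is feasible.

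Suppose that the formula is unsatisfiable. A partition with step at most $\delta$ meets, for each $i$, some half $C_i^{a_i}$. The assignment $(a_i)$ falsifies a clause, so the partition hits its pattern and $V(\Delta)\ge1$.

## 7 Conclusion

The heredity observed in [1] is the only general restriction on the family of feasible partitions. For linear games with compact convex data, closedness is the only additional one, even under smoothness, stationarity in dimension three, or closeness to a game in which both sides have the same constraint.

Two questions are left open. The first is whether the stationary game (B) can be replaced by a stationary game in the plane. The second is an exact description of the functions $V$ on all of $\mathfrak D$, since Theorem 3 gives exact values only on finitely many partitions and approximate values on the rest.
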